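\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Solve}{Solve}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{The price of vector transport\\ in Riemannian stochastic variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction algorithms on Riemannian manifolds are usually implemented with a retraction and a vector transport in place of the exponential mapping and parallel translation. This paper determines the cost of this substitution, up to constant factors, for algorithms that access the manifold through these operations. The optimal number of gradient evaluations is the Euclidean optimum plus an explicit term, which depends on the error of the transport and on the spread and rank of the component gradients. We prove matching upper and lower bounds both for global convergence to approximate critical points and for local linear convergence. The lower bounds show that a smooth isometric vector transport can remove the whole benefit of variance reduction, even for geodesically convex components and arbitrarily close to the minimizer. The upper bounds use minibatches that cancel the transport error. In particular, for an average of $N$ functions on a manifold of dimension at most $\sqrt N$, the optimal Euclidean local rate is attained with every smooth vector transport.
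\end{abstract}

\section{Introduction}

Many estimation problems ask for a minimizer of an average of $N$ loss functions. When $N$ is large, an algorithm is judged by the number of gradients of individual losses that it evaluates. We call such an evaluation a \emph{query}. Gradient descent spends $N$ queries on each step, whereas stochastic gradient descent spends one but converges slowly because of noise.

\emph{Variance reduction} methods, such as the stochastic variance reduced gradient (SVRG) algorithm \cite{JZ}, cancel most of this noise by subtracting a gradient computed at an earlier point. In Euclidean space their complexity is well understood. For $L$-smooth losses and initial gap $\Delta$, a gradient of norm $\eps$ is reached with $O(N+\sqrt NL\Delta/\eps^2)$ queries \cite{SPIDER}. If the average is $\sigma$-strongly convex and $\kappa:=L/\sigma$, the gap is halved with $O(N+\sqrt{N\kappa})$ queries for convex losses \cite{Katyusha,LanZhou}, and with $O(N+N^{3/4}\sqrt\kappa)$ queries in general \cite{KatyushaX}. For lower bounds, see \cite{SPIDER,LanZhou,Peng,ZhouGu}.

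In this paper, we consider the problem
\begin{equation}\label{prob}
\min_{w\in\M}\ f(w):=\frac1N\sum_{n=1}^Nf_n(w)
\end{equation}
on a Riemannian manifold $\M$. Here the two gradients to be subtracted lie in different tangent spaces. Zhang, Reddi, and Sra \cite{ZRS} compare them by parallel translation, which is often expensive or unavailable. Sato, Kasai, and Mishra \cite{SKM} showed that a retraction and a vector transport suffice for convergence of Riemannian SVRG (R-SVRG). Their local rate corresponds to
\[
O\bigl(N+(L^2+\theta^2C^2)/\sigma^2\bigr)
\]
queries per halving of the error, where $\theta$ measures the deviation of the transport from parallel translation and $C$ bounds the component gradients. The product $\theta C$ reappears in later methods \cite{SRG,ZYF}. The best nonconvex bound that we know of is $O(N+\sqrt N(L+\theta C)\Delta/\eps^2)$ \cite{HanGao,ZYF}. Since the component gradients do not vanish at a minimizer, $\theta C$ does not become small as the iterates converge. It is therefore natural to ask whether a better algorithm can avoid it.

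We answer this question. Let $\Gamma$ bound the product of $\theta$ and the standard deviation of the component gradients. Let $r$ be their effective rank, defined in Sections \ref{sec:global} and \ref{sec:local}; the value $r=\min\{N,\dim\M\}$ is always admissible. For algorithms built from a retraction and a vector transport (Definition \ref{def:RT}), the worst-case number of queries has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Gradient norm $\eps$, nonconvex $f$ & $\bigl(\sqrt NL+\min\{rL,\sqrt r\,\Gamma\}\bigr)\Delta/\eps^2$\\
Local rate, convex components & $\bigl(\sqrt{N\kappa}+\min\{r\sqrt\kappa,r^{3/4}\sqrt{\Gamma/\sigma}\}\bigr)\log(1/\eps)$\\
Local rate, general components & $\bigl(N^{3/4}\sqrt\kappa+\min\{r\sqrt\kappa,r^{3/4}\sqrt{\Gamma/\sigma}\}\bigr)\log(1/\eps)$\\
\hline
\end{tabular}
\end{center}
These orders are exact for small $\eps$, provided that in the last two rows the factor in front of the logarithm exceeds a constant multiple of $N$.

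Thus the substitution is not free. If $r=N$ and $\Gamma\ge\sqrt NL$, no algorithm improves on the orders $NL\Delta/\eps^2$ and $N\sqrt\kappa\log(1/\eps)$ of full gradient methods, although the same problems are solved at the Euclidean rates once parallel translation is supplied. On the other hand, the extra term depends on $r$ rather than $N$. For $r\le\sqrt N$ it is absorbed by the Euclidean term, however large $\Gamma$ is.

It should be mentioned that the lower bounds for Riemannian optimization in \cite{Cri,CB,Wu} measure the effect of curvature on a large domain and allow exact geometric operations. The effect found here persists on arbitrarily small domains and disappears with exact operations. Works on inexact operations, such as \cite{Diaz,HanGao,SKM}, give upper bounds, as does the transport-free method of \cite{Jiang}, which subtracts gradients in an ambient space. We know of no earlier lower bound that separates vector transport from parallel translation. The Euclidean terms in the table are not claimed as new, but our proofs cover them as well.

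The paper is organized as follows. Section \ref{sec:prelim} fixes the geometric notions and the class of algorithms. Section \ref{sec:alg} describes the proposed algorithms, and Sections \ref{sec:global} and \ref{sec:local} analyze their global and local convergence. Section \ref{sec:lower} proves the lower bounds. All lemmas are proved in Appendix \ref{app}.

\section{Riemannian optimization}\label{sec:prelim}

We use the terminology of \cite{AMS}. A \emph{retraction} is a smooth family of maps $R_w\colon T_w\M\to\M$ with $R_w(0)=w$ and ${\rm D}R_w(0)=I$. A \emph{vector transport} is a smooth family of linear maps $\T_\eta\colon T_w\M\to T_{R_w(\eta)}\M$, $\eta\in T_w\M$, with $\T_0=I$. We write $P_\eta$ for parallel translation along $t\mapsto R_w(t\eta)$, $0\le t\le1$. Norms of linear maps are operator norms, and $\|x\|_A^2:=\langle x,Ax\rangle$.

The first-order error of the transport at $w$ is
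\begin{equation}\label{Theta}
\Theta_w(\eta):=\frac{d}{dt}\Big|_{t=0}P_{t\eta}^{-1}\T_{t\eta},\qquad \|\Theta_w\|:=\max_{\|\eta\|\le1}\|\Theta_w(\eta)\|.
\end{equation}
The vector $\Theta_w(\eta)\xi$ is the covariant derivative of $t\mapsto\T_{t\eta}\xi$ at $0$, so it is bilinear in $(\eta,\xi)$. To measure the spread of the gradients, we define
\begin{equation}\label{Cr}
C_r(w)^2:=\min_V\frac1N\sum_{n=1}^N\dist\bigl(\grad f_n(w)-\grad f(w),V\bigr)^2,
\end{equation}
where $V$ ranges over the subspaces of $T_w\M$ of dimension at most $r$. Thus $C_0(w)$ is the standard deviation of the gradients, and $C_r(w)=0$ for $r\ge\min\{N,\dim\M\}$.

\begin{definition}\label{def:RT}
A \emph{retraction--transport (RT) algorithm} stores points, tangent vectors, and real numbers. It starts with one point $w_0$ and may apply the following operations to stored objects:
\begin{enumerate}
\item a query, which returns $f_n(w)$ and $\grad f_n(w)$ for a chosen $n$;
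\item linear combinations and inner products within a tangent space;
\item the maps $R_w$ and, where defined, $R_w^{-1}$;
\item the maps $\T_\eta$ and ${\rm D}R_w(\eta)$, their inverses, and the adjoints of all of these.
\end{enumerate}
It may perform arbitrary randomized computations on real numbers, and it outputs a stored point. Its cost is the number of queries.
\end{definition}

This describes a solver that treats the manifold as an abstract data type. The class contains R-SVRG with last-iterate snapshots, its recursive variants, and momentum and limited-memory quasi-Newton methods. Since adjoints are allowed, it also contains Euclidean gradient methods applied to the pullbacks $f_n\circ R_w$. Proposition \ref{prop:random} will add random tangent vectors to the list.

\section{Riemannian variance reduction with balanced sampling}\label{sec:alg}

We first explain how the transport enters the variance, and then describe the algorithms.

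\subsection{Variance reduced gradients with vector transport}

Fix a snapshot point $w$, and write $g_n:=\grad f_n(w)$, $g:=\grad f(w)$, and $H_n:=\Hess f_n(w)$. At the point $R_w(x)$, R-SVRG \cite{SKM} uses the estimator $\T_x(g+D_n(x))$ with a random index $n$, where, by \eqref{Theta},
\begin{equation}\label{Dn}
D_n(x):=\T_x^{-1}\grad f_n(R_w(x))-g_n=H_nx-\Theta_w(x)g_n+o(\|x\|)
\end{equation}
for $f_n$ of class $C^2$. The error $\Theta_w(x)g_n$ has the same order in $x$ as the useful term $H_nx$. However, it is linear in the known vector $g_n$. A minibatch whose weighted mean of the $g_n$ equals $g$ therefore cancels its fluctuation, without any knowledge of $\Theta_w$.

\subsection{Balanced sampling}

Minibatches that reproduce the full gradient were used in Euclidean space by Cosentino, Oberhauser, and Abate \cite{Cos}. We also need them to be unbiased and as accurate as independent samples. The following lemma is a variant of the cube method \cite{DT} and of Bansal's sub-isotropic rounding \cite{Bansal}.

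\begin{lemma}\label{lem:bal}
Let $1\le r\le N$, and let $y_1,\dots,y_N$ span a space of dimension at most $r$. There is a random probability vector $p\in\R^N$ with at most $5r$ nonzero entries such that $\E p_n=1/N$, $\sum_n(p_n-1/N)y_n=0$ always, and
\[
\E\Bigl\|\sum_n(p_n-1/N)v_n\Bigr\|^2\le\frac2{rN}\sum_n\|v_n\|^2
\]
for all vectors $v_1,\dots,v_N$ in any inner product space.
\end{lemma}

At a snapshot we use three types of unbiased random weights $p$.
\begin{itemize}
\item \emph{Type 1} is the point mass at a uniformly random index.
\item \emph{Type 2} is given by Lemma \ref{lem:bal}, with $y_n$ the projection of $g_n-g$ onto an optimal subspace in \eqref{Cr}. It is computed from the inner products of the $g_n$.
\item \emph{Type 3} is the constant vector $p_n=1/N$.
\end{itemize}
Let $A$ be any linear map, and let $\bar v^2\ge\frac1N\sum_n\|v_n\|^2$. Then
\begin{equation}\label{var}
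\E\Bigl\|\sum_n(p_n-1/N)(v_n+Ag_n)\Bigr\|^2\le
\begin{cases}
(\bar v+\|A\|C_0(w))^2&\text{for type 1},\\
\frac2r(\bar v+\|A\|C_r(w))^2&\text{for type 2}.
\end{cases}
\end{equation}
Indeed, the sum does not change if $g_n$ is replaced by $g_n-g$ for type 1 or by $g_n-g-y_n$ for type 2, and Minkowski's inequality then applies. Averaging $b$ independent weights divides these bounds by $b$.

\subsection{Proposed algorithms}

Algorithm \ref{alg:global} is intended for nonconvex problems. It combines the normalized steps of \cite{SPIDER,ZYF} with nested reference points as in \cite{SNVRG}. Every $m$ steps, a balanced minibatch discards the transport noise accumulated by the cheaper estimates. We write $\T^{t\leftarrow u}:=\T_{\eta_{t-1}}\cdots\T_{\eta_u}$ for transport along the iterates, and define $P^{t\leftarrow u}$ in the same way.

\begin{algorithm}[ht]
\caption{Balanced recursive gradient method.}\label{alg:global}
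\begin{algorithmic}[1]
\REQUIRE Point $w_0$, step length $\alpha$, integers $T,M,m,b_1,b_2$.
\FOR{$t=0,1,\dots,T-1$}
\IF{$M$ divides $t$}
\STATE Take a snapshot at $w_t$ and set $\xi_t=\grad f(w_t)$.
\ELSE
\STATE Set $(j,u)=(2,t-m)$ if $m$ divides $t\bmod M$, and $(j,u)=(1,t-1)$ otherwise.
\STATE Let $p$ be the average of $b_j$ independent weights of type $j$ for the last snapshot.
\STATE Set $\xi_t=\sum_np_n\grad f_n(w_t)-\T^{t\leftarrow u}\bigl(\sum_np_n\grad f_n(w_u)-\xi_u\bigr)$.
\ENDIF
\STATE Set $\eta_t=-\alpha\xi_t/\|\xi_t\|$ (or $0$ if $\xi_t=0$) and $w_{t+1}=R_{w_t}(\eta_t)$.
\ENDFOR
\STATE Output one of $w_0,\dots,w_{T-1}$ uniformly at random.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:local} is intended for a neighborhood of a minimizer. It approximates the Newton step by three nested momentum loops, one for each type of weight. Each loop is preconditioned by a more strongly regularized inner loop, in the spirit of \cite{Catalyst}. The parameters $\lambda_j$ and $\nu_j$ are given in Section \ref{sec:local}.

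\begin{algorithm}[ht]
\caption{One epoch of accelerated R-SVRG with balanced sampling.}\label{alg:local}
\begin{algorithmic}[1]
\STATE Take a snapshot at $w=\tilde w^{s-1}$ and set $w'=R_w(\Solve_3(-g))$.
\STATE Set $\tilde w^s=w'$ if $f(w')\le f(w)$, and $\tilde w^s=w$ otherwise.
\end{algorithmic}
\smallskip
Here $\Solve_0(v)=v/\lambda_0$, and $\Solve_1=\Solve_0$ if $\lambda_1=\lambda_0$. In all other cases $\Solve_j(v)$ is:
\begin{algorithmic}[1]
\STATE Set $a=\frac15\sqrt{\lambda_j/\lambda_{j-1}}$, $b=\max\{1,\lceil54\nu_j/(a\lambda_{j-1})\rceil\}$, and $x=z=0$.
\FOR{$\lceil4/a\rceil$ iterations}
\STATE Set $y=(x+az)/(1+a)$. Let $p$ be the average of $b$ independent weights of type $j$.
\STATE Set $G=\Solve_{j-1}\bigl(\sum_np_nD_n(y)+(\lambda_j-\sigma)y-v\bigr)$, using fresh randomness.
\STATE Update $x\leftarrow y-G/3$ and $z\leftarrow(1-a)z+ay-G/(9a)$.
\ENDFOR
\STATE Return $x$.
\end{algorithmic}
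\end{algorithm}

Both are RT algorithms. We count only their queries. Drawing a weight of type 2 needs no queries, but it does need additional arithmetic, which we have not tried to minimize.

\section{Global convergence analysis}\label{sec:global}

In this section, we analyze Algorithm \ref{alg:global} without any convexity. Throughout the paper, $r$ is an integer with $1\le r\le N$, and the constants in query bounds are universal.

\begin{assumption}\label{as:global}
The transport is isometric and $f(w_0)-\inf f\le\Delta$. For all $w$ with $\dist(w_0,w)\le\varrho$, all $\eta\in T_w\M$ with $\|\eta\|\le\varrho$, and all $n$,
\begin{gather*}
\dist(w,R_w(\eta))\le2\|\eta\|,\qquad f(R_w(\eta))\le f(w)+\langle\grad f(w),\eta\rangle+\tfrac L2\|\eta\|^2,\\
\|\grad f_n(R_w(\eta))-P_\eta\grad f_n(w)\|\le L\|\eta\|,\qquad\|\T_\eta-P_\eta\|\le\theta\|\eta\|,\\
\theta C_0(w)\le\Gamma,\qquad\theta C_r(w)\le L.
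\end{gather*}
\end{assumption}

The last inequality defines the effective rank. The others are of the kind used in \cite{HanGao,ZYF}. We put
\[
\mathcal C_{\rm glob}:=\bigl(\sqrt NL+\min\{rL,\sqrt r\,\Gamma\}\bigr)\Delta/\eps^2.
\]

\begin{theorem}\label{thm:global}
Suppose Assumption \ref{as:global} with $\varrho\ge9\Delta/\eps$, where $\eps^2\le L\Delta$ and $\theta\eps\sqrt N\le L$. Let $\gamma:=2+\Gamma/L$, and run Algorithm \ref{alg:global} with
\begin{gather*}
\alpha=\eps/(4L),\qquad T=\lceil16L\Delta/\eps^2\rceil,\qquad M=\lceil\sqrt N\rceil,\\
m=\lceil\sqrt r/\gamma\rceil,\qquad b_1=\lceil2m\gamma^2\rceil,\qquad b_2=\lceil36Mm/r\rceil.
\end{gather*}
Then the output $w$ satisfies $\E\|\grad f(w)\|\le\eps$, and the number of queries is $O(N+\mathcal C_{\rm glob})$.
\end{theorem}

\begin{proof}
The iterates stay within distance $2\alpha T\le9\Delta/\eps$ of $w_0$, so the assumption applies to every step. We first bound the error of $\xi_t$. Condition on the last snapshot and shift the indices so that it is at time $0$ and $t<M$. Define
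\[
U_t:=(\T^{t\leftarrow0})^{-1}P^{t\leftarrow0},\qquad Y_{n,t}:=(P^{t\leftarrow0})^{-1}\grad f_n(w_t)-g_n,\qquad V_{n,t}:=U_tY_{n,t}.
\]
The maps $U_t$ are orthogonal, $\|U_{t+1}-U_t\|\le\theta\alpha$, and $\|Y_{n,t+1}-Y_{n,t}\|\le L\alpha$. Since $Y_{n,0}=0$ and $\theta\alpha M\le1$, we obtain
\[
\|V_{n,t+1}-V_{n,t}\|\le L\alpha+\theta\alpha\cdot tL\alpha\le2L\alpha.
\]
The gradient of $f_n$ at $w_t$, transported back to the snapshot, is $V_{n,t}+U_tg_n$. Hence the error $e_t:=(\T^{t\leftarrow0})^{-1}(\xi_t-\grad f(w_t))$ satisfies $e_0=0$ and
\[
e_t=e_u+\sum_n(p_n-1/N)\bigl(V_{n,t}-V_{n,u}+(U_t-U_u)g_n\bigr).
\]
The weights are drawn after $w_t$ is determined, so the sums on the right are martingale differences. Unrolling the recursion gives fewer than $m$ of type 1 and at most $M/m$ of type 2. By \eqref{var},
\[
\E\|e_t\|^2\le m\frac{(2L\alpha+\Gamma\alpha)^2}{b_1}+\frac Mm\cdot\frac{2(3mL\alpha)^2}{rb_2}\le L^2\alpha^2.
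\]
The quadratic upper bound on $f$ gives
\[
f(w_{t+1})\le f(w_t)-\alpha\|\grad f(w_t)\|+2\alpha\|e_t\|+L\alpha^2/2.
\]
Summing over all $T$ steps yields $\E\|\grad f(w)\|\le\Delta/(\alpha T)+5L\alpha/2\le7\eps/8$.

The snapshots cost at most $N+T\sqrt N$ queries. There are at most $T/m$ steps of type 2, each costing at most $10rb_2=O(Mm+r)$, and $r/m\le\min\{r,\gamma\sqrt r\}$. Steps of type 1 occur only if $m\ge2$. In that case $\gamma<\sqrt r$ and $m\le2\sqrt r/\gamma$, so each costs $2b_1=O(\min\{r,\gamma\sqrt r\})$. The total is $O(N+T(\sqrt N+\min\{r,\gamma\sqrt r\}))$, as claimed.
\end{proof}

\section{Local convergence rate analysis}\label{sec:local}

We now analyze Algorithm \ref{alg:local} near a nondegenerate minimizer, which is the setting of the rate analysis in \cite{SKM}. The transport need not be isometric.

\subsection{Assumptions and a lemma}

\begin{assumption}\label{as:local}
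The $f_n$ are of class $C^2$ and $\grad f(w^*)=0$. For all $w$ in a neighborhood $\Omega$ of $w^*$ and all $n$,
\[
\|\Hess f_n(w)\|\le L,\quad\Hess f(w)\succeq\sigma I,\quad\|\Theta_w\|C_0(w)\le\Gamma,\quad\|\Theta_w\|C_r(w)\le\sqrt{L\sigma},
\]
where $\sigma>0$. In the \emph{convex case}, we also require $\Hess f_n\succeq0$ on $\Omega$.
\end{assumption}

Let $\delta:=0$ in the convex case and $\delta:=L$ in the general case, and put
\[
\mathcal C_{\rm loc}:=\sqrt{N\kappa}+N^{3/4}\sqrt{\delta/\sigma}+\min\bigl\{r\sqrt\kappa,\ r^{3/4}\sqrt{\Gamma/\sigma}\bigr\}.
\]
The parameters of Algorithm \ref{alg:local} are $\lambda_0=4L$, $\lambda_3=\sigma$, $\nu_3=0$, and
\begin{align*}
\lambda_1&=\min\Bigl\{4L,\max\Bigl\{\sigma,\frac Lr+\frac{\delta+\Gamma}{\sqrt r}\Bigr\}\Bigr\},&\nu_1&=2L+\frac{2(\delta^2+\Gamma^2)}{\lambda_1},\\
\lambda_2&=\max\Bigl\{\sigma,\frac LN+\frac\delta{\sqrt N}\Bigr\},&\nu_2&=\frac1r\Bigl(8L+\frac{4\delta^2}{\lambda_2}\Bigr).
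\end{align*}
Note that $\lambda_0\ge\lambda_1\ge\lambda_2\ge\lambda_3$.

Fix a snapshot $w\in\Omega$. Let $H:=\Hess f(w)$ and $M_j:=H+(\lambda_j-\sigma)I$. In view of \eqref{Dn}, define
\[
A_nx:=H_nx-\Theta_w(x)(g_n-g).
\]
These maps need not be symmetric, but their mean is $H$. Let $Z_j$ be the random linear map obtained from $\Solve_j$ by replacing every $D_n$ with $A_n$.

\begin{lemma}\label{lem:layer}
Suppose Assumption \ref{as:local}. For $j=0,1,2,3$, the map $\E Z_j$ is a polynomial in $H$, and
\[
\E\|Z_jv-M_j^{-1}v\|_{M_j}^2\le\tfrac1{16}\|v\|_{M_j^{-1}}^2\qquad\text{for all }v\in T_w\M.
\]
\end{lemma}

\subsection{Local rate with retraction and vector transport}

\begin{theorem}\label{thm:local}
Suppose Assumption \ref{as:local}. An epoch of Algorithm \ref{alg:local} makes $O(N+\mathcal C_{\rm loc})$ queries, and there is a neighborhood $\Omega_0$ of $w^*$ such that, for all $\tilde w^0\in\Omega_0$ and $s\ge0$,
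\[
\E[f(\tilde w^s)-f(w^*)]\le8^{-s}\bigl(f(\tilde w^0)-f(w^*)\bigr).
\]
\end{theorem}

\begin{proof}
Let $q_j$ bound the number of queries of $\Solve_j$, and let $(s_1,s_2,s_3)=(1,5r,N)$ bound the supports of the three types of weights. We may take $q_0=0$ and
\[
q_j=O\Bigl((q_{j-1}+s_j)\sqrt{\lambda_{j-1}/\lambda_j}+s_j\nu_j/\lambda_j\Bigr).
\]
If $\lambda_1=\lambda_0$, then $q_1=0$. Otherwise $\lambda_1\ge L/r+(\delta+\Gamma)/\sqrt r$, so $q_1=O(r)$. It follows that $q_2=O(r\sqrt{\lambda_1/\lambda_2}+N)$ and
\[
q_3=O\bigl(r\sqrt{\lambda_1/\sigma}+N\sqrt{\lambda_2/\sigma}\bigr)=O(N+\mathcal C_{\rm loc}).
\]
The snapshot and the acceptance test add $2N$ queries.

In the rest of the proof the problem is fixed and $w\to w^*$. The map $D_n$ is jointly $C^1$ in $(w,x)$, and $g\to0$. Thus \eqref{Dn} gives $D_n(x)=A_nx+o(\|x\|)$ as $(w,x)\to(w^*,0)$, and the $A_n$ are uniformly bounded. The computation of $\hat x:=\Solve_3(-g)$ consists of a fixed number of linear combinations with bounded coefficients and evaluations of the $D_n$. By induction over these operations, every intermediate vector is $O(\|g\|)$ and differs by $o(\|g\|)$ from its counterpart in $Z_3(-g)$ with the same weights. Hence
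\[
\hat x=-Z_3g+o(\|g\|),
\]
uniformly in the random choices.

The pullback $f\circ R_w$ has gradient $g$ at $0$ and a critical point $x^*:=R_w^{-1}(w^*)$, which tends to $0$. Its Hessian at $x$ is $H+o(1)$ as $(w,x)\to(w^*,0)$, because $w^*$ is critical. Therefore $x^*=-H^{-1}g+o(\|g\|)$, and Taylor expansion at $x^*$ yields
\begin{align*}
f(w)-f(w^*)&=\tfrac12\|g\|_{H^{-1}}^2+o(\|g\|^2),\\
f(R_w(\hat x))-f(w^*)&=\tfrac12\|Z_3g-H^{-1}g\|_H^2+o(\|g\|^2).
\end{align*}
Since $M_3=H$, Lemma \ref{lem:layer} shows that an epoch reduces the expected gap by a factor of at least $8$ for all $w$ in a small ball $\Omega_1$ around $w^*$.

Finally, let $\Omega_0:=\{w\in\Omega_1:f(w)<f(w^*)+c\}$. This set shrinks to $w^*$ as $c\to0$, and $\hat x=O(\|g\|)$. For small $c$, every candidate $w'$ computed from $w\in\Omega_0$ thus lies in $\Omega_1$, and the acceptance test keeps the sequence in $\Omega_0$. Iterating the estimate completes the proof.
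\end{proof}

The size of $\Omega_0$ depends only on the geometry, the parameters, and bounds and moduli of continuity of the first two derivatives of the $f_n$. It can therefore be chosen uniformly for the family of problems in Theorem \ref{thm:lowloc} below.

\subsection{Cases in which the Euclidean rate is attained}

\begin{corollary}\label{cor}
Suppose the conditions of Assumption \ref{as:local} that do not involve $\Theta_w$. With suitable $r$ and $\Gamma$, an epoch costs $O(N+\sqrt{N\kappa})$ queries in the convex case, and $O(N+N^{3/4}\sqrt\kappa)$ in general, in each of the following situations:
\begin{enumerate}
\item $\dim\M\le\sqrt N$, and $R$ and $\T$ are arbitrary;
\item $R$ is a second-order retraction and $\T_\eta={\rm D}R_w(\eta)$;
\item $\M$ is a Riemannian submanifold of a Euclidean space and $\T_\eta$ is the orthogonal projection onto $T_{R_w(\eta)}\M$.
\end{enumerate}
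\end{corollary}

\begin{proof}
In the first case, take $r=\dim\M$. In the others we show $\Theta_w=0$, so that $\Gamma=0$. In the second, $\Theta_w(\eta)\xi=\frac{\rm D}{\partial t}\partial_sR_w(t\eta+s\xi)|_{s=t=0}$ is symmetric in $(\eta,\xi)$. It vanishes for $\xi=\eta$ by the definition of a second-order retraction. In the third, $\Theta_w(\eta)=\Pi\dot\Pi\Pi$, where $\Pi(t)$ is the tangent projector at $R_w(t\eta)$. Differentiating $\Pi^2=\Pi$ shows that this is zero.
\end{proof}

The first case covers the centroid and principal component experiments of \cite{SKM}, where $(\dim\M,N)$ is $(6,10^3)$ and $(75,10^4)$, respectively. The third shows that a nonisometric transport can be free of cost. We next show that an isometric one need not be.

\section{Lower complexity bounds}\label{sec:lower}

In the following theorems, $c>0$ is a universal constant, and the transports are smooth and isometric. The algorithm may know the entire problem when it chooses its operations.

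\begin{theorem}\label{thm:lowglob}
Let $L,\Delta,\varrho>0$, $\Gamma\ge0$, and $0<\eps^2\le cL\Delta/\sqrt N$. There exist $\M$, $R$, $\T$, $w_0$, and smooth $f_1,\dots,f_N$ that satisfy Assumption \ref{as:global} with $\theta\eps\sqrt N\le L$ and have the following property. The output of every RT algorithm with at most $c\,\mathcal C_{\rm glob}$ queries satisfies $\E\|\grad f(w)\|>\eps$.
\end{theorem}

\begin{theorem}\label{thm:lowloc}
Let $L\ge\sigma>0$ and $\Gamma\ge0$. In either the convex or the general case, suppose $\mathcal C_{\rm loc}\ge N/c$ and $0<\eps\le\kappa^{-2}$. There exist $\M$, $R$, $\T$, a point $w_0$ with a neighborhood $\Omega$, and problems depending smoothly on $\tau\ge0$ whose minimizers tend to $w_0$ as $\tau\to0$, with the following property. For all small $\tau>0$, Assumption \ref{as:local} holds on $\Omega$, and the output of every RT algorithm with at most $c\,\mathcal C_{\rm loc}\log(1/\eps)$ queries satisfies
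\[
\E[f(w)-f(w^*)]>\eps\bigl(f(w_0)-f(w^*)\bigr).
\]
\end{theorem}

The hard problems have coordinates indexed by the vertices of a tree. A query of the $j$-th function opens only the $j$-th child of each open vertex, whereas the solution is spread evenly over all branches. In Euclidean space, our functions with this property have large indefinite Hessians. We construct a metric that cancels the indefinite parts, although no operation in Definition \ref{def:RT} other than a query can open a vertex.

\subsection{The manifold and the functions}

Let $\mathcal W$ be the set of words of length at most $K$ over $\{1,\dots,m\}$, including the empty word $\emptyset$. Let $\mathcal Z:=\R^{\mathcal W}$, with standard basis $(e_v)$. Define $S_je_v:=e_{vj}$ if $|v|<K$ and $S_je_v:=0$ if $|v|=K$. For $a\in\R^m$ and $z,u\in\mathcal Z$, put
\[
S(a):=\sum_ja_jS_j,\qquad S:=\frac1{\sqrt m}\sum_jS_j,\qquad Q(z,u):=\bigl(\langle z,S_ju\rangle\bigr)_{j=1}^m.
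\]
The $S_j$ have orthogonal ranges. Hence $\|S(a)\|\le\|a\|$, $\|S\|\le1$, and $\|Q(z,u)\|\le\|z\|\|u\|$, and $S^\top S$ is diagonal.

For $\vartheta>0$, let $\M:=\R^m\times\mathcal Z$, with points $w=(b,z)$. We choose the metric for which
\[
E_z(a,u):=(a+\vartheta Q(z,u),u)
\]
is an isometry from the Euclidean space $\R^m\times\mathcal Z$ onto $T_{(b,z)}\M$. This is a left-invariant metric on the nilpotent group with product $(b,z)(b',z')=(b+b'+\vartheta Q(z,z'),z+z')$. We use
\[
R_w(\eta):=w+\eta,\qquad\T_\eta:=E_{z'}E_z^{-1},\quad\text{where }(b',z')=w+\eta.
\]
Thus $\T$ keeps the coefficients of a vector in an orthonormal frame. This construction of isometric transports is used in \cite{HAG}, and in \cite{SKM} for positive definite matrices.

\begin{lemma}\label{lem:geo}
The norm $\|\T_\eta-P_\eta\|$ is at most $3\vartheta$ times the length of the segment from $w$ to $w+\eta$. Along every unit-speed geodesic, the coordinate $z$ and the function $\chi(b,z):=b-\frac\vartheta2Q(z,z)$ satisfy
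\[
\|\dot z\|\le1,\qquad\|\ddot z\|\le\vartheta,\qquad\|\dot\chi\|\le1+\vartheta\|z\|,\qquad\|\ddot\chi\|\le\vartheta^2\|z\|.
\]
\end{lemma}

Let $\ell>0$, $\tau,\mu\ge0$, and $0<q\le1$, and let $\psi_v$ be smooth functions with $\psi_v'(0)=0$ and $|\psi_v''|\le2\ell$. Let $d_j\in\R^m$ be the $j$-th standard basis vector minus $(1/m,\dots,1/m)$. Define
\begin{align*}
h(z)&:=\frac\ell2\|z-qSz-\tau e_\emptyset\|^2+\sum_v\psi_v(z_v),\\
F_j(b,z)&:=h(z)+\mu\|b\|^2+\frac{2q\ell\sqrt m}\vartheta\langle d_j,\chi(b,z)\rangle,\qquad j=1,\dots,m.
\end{align*}
We have $\|\nabla^2h\|\le6\ell$ and $\|d_j\|\le1$, and the mean of the $F_j$ is $h(z)+\mu\|b\|^2$. The identity $S+\sqrt m\,S(d_j)=\sqrt m\,S_j$ gives the Euclidean partial gradient
\begin{equation}\label{gradF}
\nabla_zF_j=\ell\bigl[(I+q^2S^\top S)z-\tau e_\emptyset-q\sqrt m\,(S_j+S_j^\top)z\bigr]+(\psi_v'(z_v))_v.
\end{equation}

We use two instances, both started at $w_0=0$.
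\begin{itemize}
\item[(G)] Take $m=r$ and $\ell=\frac1{20}\min\{L,\Gamma/\sqrt r\}$ on the above manifold. Repeat each $F_j$ exactly $\lfloor N/m\rfloor$ times, multiplied by $N/(m\lfloor N/m\rfloor)\in[1,2)$, and let the remaining components be zero. Then $f=h+\mu\|b\|^2$. There are at most $r+1$ distinct components, so $C_r\equiv0$.
\item[(E)] Take $m=N$, $\ell=L/(10\sqrt N)$, and $f_j(z)=F_j(0,z)$ on the Euclidean space $\mathcal Z$, with addition as the retraction and the identity as the transport. Then $f=h$, the transport error is zero, and $\|\nabla^2f_j\|\le6\ell+2\ell\sqrt N<L$.
\end{itemize}

\begin{lemma}\label{lem:support}
In either instance, suppose that an RT algorithm has queried multiples of $F_{j_1},\dots,F_{j_T}$, in this order. Then every stored point has $z_v=0$ unless $v$ is a subsequence of $j_1\cdots j_T$. If $1\le k\le K$ and $T\le mk/6$, at least half of the words of length $k$ are not such subsequences.
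\end{lemma}

For the nonconvex bound we add a separable term to the quadratic coupling, as Carmon et al.\ \cite{Carmon} do on a path. Consider the continuous function equal to $2y$ for $y\le\frac1{16}$, to $\frac14-2y$ on $[\frac1{16},\frac9{16}]$, and to $2y-2$ for $y\ge\frac9{16}$. Let $\Upsilon'$ be its convolution with a smooth even probability density supported in $[-\frac1{32},\frac1{32}]$, and let $\Upsilon(0)=0$. Then
\begin{equation}\label{Ups}
|\Upsilon''|\le2,\qquad\Upsilon\ge-1,\qquad\Upsilon(y)=y^2\ \ (y\le0),\qquad2y+\Upsilon'(y)\le\tfrac14\ \ (y\le\tfrac12).
\end{equation}

\begin{lemma}\label{lem:front}
Let $q=1$, $K=k+1$, $\tau>0$, $\pi_v:=m^{-|v|}$, $y_v:=z_v/(\tau\sqrt{\pi_v})$, and $\psi_v(z_v):=\ell\tau^2\pi_v\Upsilon(y_v)$. Then $h(0)-\inf h\le\ell\tau^2(k+3)$. If $y_v<1/2$ for at least half of the words of length $k$, then $\|\nabla h(z)\|\ge\ell\tau/9$.
\end{lemma}

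\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lowglob}]
Choose the instance with the larger value of $m\ell$. Then $m\ell\Delta/\eps^2\ge\mathcal C_{\rm glob}/40$ and $\ell\ge L/(10\sqrt N)$. Take $\mu=0$ and the function $h$ of Lemma \ref{lem:front}, with
\[
\tau=18\eps/\ell,\qquad k=\lfloor\ell\Delta/(324\eps^2)\rfloor-3.
\]
The initial gap is at most $\Delta$. If $c$ is small, then $k\ge\ell\Delta/(648\eps^2)\ge1$. In both instances $\|\grad f\|=\|\nabla h\|$ everywhere, since $E_z^\top(0,u)=(0,u)$. By Lemmas \ref{lem:support} and \ref{lem:front}, every point obtained with at most $mk/6$ queries has gradient norm at least $2\eps$.

It remains to check Assumption \ref{as:global}. This is immediate for (E). For (G), we let $\vartheta\to0$ with all other parameters fixed. The segments in the assumption lie in $\{\|z\|\le2\varrho\}$. On this set the metric is within a factor $1+o(1)$ of the Euclidean one, so these segments have length $(1+o(1))\|\eta\|$. Lemma \ref{lem:geo} allows $\theta=4\vartheta$ and gives, on the same set,
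\begin{align*}
\|\Hess f_n\|&\le2\bigl(6\ell+\vartheta\|\nabla h\|+2\ell\sqrt m\,\vartheta\|z\|\bigr)=12\ell+o(1),\\
\theta\|\grad f_n\|&\le8\vartheta\|\nabla h\|+16\ell\sqrt m\,(1+\vartheta\|z\|)=16\ell\sqrt m+o(1).
\end{align*}
Since $20\ell\le L$ and $20\ell\sqrt m\le\Gamma$, the conditions on the gradients hold for small $\vartheta$, as does $\theta\eps\sqrt N\le L$. The quadratic upper bound follows from $f=h$, $\|\nabla^2h\|\le6\ell$, and the fact that the $z$-part of $\eta$ has norm at most $\|\eta\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowloc}]
We treat the largest of the three terms of $\mathcal C_{\rm loc}$. Use (G) for the third term and (E) for the second. In both cases take $\vartheta=1$, $\psi_v=0$, $\mu=\sigma$, and
\[
q=1-\sqrt{2\sigma/\ell},\qquad K=k=\Bigl\lfloor\frac{\log(1/\eps)}{8(1-q)}\Bigr\rfloor.
\]
The quantity $m/(1-q)$ has the order of $\mathcal C_{\rm loc}\ge N/c$. For small $c$, it follows that $q\ge1/2$, $\log(1/\eps)\ge4$, and $k\ge1$. Moreover, $q^{2k}\ge e^{-4k(1-q)}\ge\sqrt\eps$.

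The spectrum of $\nabla^2h$ lies in $[2\sigma,4\ell]$. The minimum value of $f$ is $0$, attained at $b=0$ and $z^*=\tau\sum_{i=0}^kq^iS^ie_\emptyset$. In particular, $z_v^*=\tau q^km^{-k/2}$ for $|v|=k$. We have $f(w_0)=\ell\tau^2/2$ and $\ell\le L/4$. After at most $mk/6$ queries, Lemma \ref{lem:support} therefore gives
\begin{equation}\label{ratio}
f(w)\ge\sigma\|z-z^*\|^2\ge\frac{\sigma\tau^2q^{2k}}2\ge\frac{4\sqrt\eps}\kappa f(w_0)\ge4\eps f(w_0).
\end{equation}
The number $mk$ has the order of $\mathcal C_{\rm loc}\log(1/\eps)$, as required.

Instance (E) satisfies Assumption \ref{as:local} in the general case. For (G), first let $\tau=0$ and $w=0$. The Riemannian Hessian of $\chi$ vanishes there by Lemma \ref{lem:geo}, and $h+\sigma\|b\|^2$ has a critical point there. Hence
\[
\Hess F_j(0)=\diag(2\sigma I,\nabla^2h)\qquad\text{for every }j.
\]
The Hessians of $f$ and of all nonzero components thus have spectrum in $[2\sigma,8\ell]\subset(\sigma,L)$. Also, $\|\Theta_0\|C_0(0)\le3\cdot4\ell\sqrt m<\Gamma$. By continuity, these strict inequalities persist on a fixed neighborhood $\Omega$ for all small $\tau$. So (G) belongs to the convex case, and hence also to the general one.

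For the first term we use the block construction of Lan and Zhou \cite{LanZhou}. Take $m=1$, $\psi_v=0$, $\ell=L/4$, $q=1-\sqrt{2N\sigma/\ell}$, and $K=k$ given by the same formula. Let $f_n(z^{(1)},\dots,z^{(N)})=h(z^{(n)})$ on the Euclidean space $\mathcal Z^N$. These functions are convex and $L$-smooth, and $\nabla^2f\succeq2\sigma I$. Now $N/(1-q)$ has the order of $\sqrt{N\kappa}$, so again $q\ge1/2$ and $k\ge1$. After at most $Nk/2$ queries, at least half of the blocks have been queried fewer than $k$ times. Their last coordinates vanish by \eqref{gradF}. Since $h(z)\ge N\sigma\|z-z^*\|^2$, we obtain $f(w)\ge\sigma\tau^2q^{2k}/2$ and conclude as in \eqref{ratio}.
\end{proof}

If $\T$ is replaced by parallel translation in instance (G), Theorems \ref{thm:global} and \ref{thm:local} apply with $\Gamma=0$. The additional cost is therefore caused by the available operations alone.

\subsection{Random tangent vectors}

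The lower bounds do not depend on the algorithm using only directions derived from gradients.

\begin{proposition}\label{prop:random}
For every integer $J$, Theorems \ref{thm:lowglob} and \ref{thm:lowloc} remain true for RT algorithms that may also draw $J$ independent standard Gaussian tangent vectors at stored points.
\end{proposition}

\begin{proof}
Replace each coordinate $z_v$ by a vector in $\R^D$, $S_j$ by $S_j\otimes I$, and $e_\emptyset$ by $e_\emptyset\otimes\mathbf e$ for a unit vector $\mathbf e$. Lemma \ref{lem:geo} and its proof are unchanged. The $z$-part of a Gaussian tangent vector is standard Gaussian at every point, so all $J$ of them can be drawn in advance. Their $\R^D$-valued coordinates span a uniformly distributed subspace $U$ whose dimension is bounded independently of $D$. Given $\omega\in(0,1)$, choose $D$ so large that the projection of $\mathbf e$ onto $U$ has norm at most $\omega$ with probability at least $9/10$. We work on this event.

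For the quadratic problems, the proof of Lemma \ref{lem:support} holds with ``$z_v\in U$'' in place of ``$z_v=0$.'' Since $z_v^*$ is a multiple of $\mathbf e$, estimate \eqref{ratio} loses only a factor $1-\omega^2$.

For the nonconvex problems, write $\Upsilon(t)=t^2+\Psi(t)$. Then $\Psi=0$ on $(-\infty,0]$, $-2\le\Psi'\le0$, and $-4\le\Psi''\le0$. Replace $\Upsilon$ by
\[
y\mapsto\|y\|^2+\Psi\bigl(\langle y,\mathbf e\rangle-\omega\sqrt{1+\|y\|^2}\bigr),\qquad y\in\R^D.
\]
This function vanishes at $0$, is at least $-1$, and has Hessian norm at most $2+O(\omega)$. Assumption \ref{as:global} is therefore verified as before. Its gradient at $y\in U$ is $2y\in U$, so the modified Lemma \ref{lem:support} holds here too.

Since $\Psi'$ is bounded and the quadratic part of $h$ is strongly convex, the inequality $\|\nabla h\|\le\ell\tau$ confines the $y_v$ to a ball whose radius is independent of $D$ and $\omega$. On this ball, the $\mathbf e$-component of $\nabla h$ differs by $O(\omega)$ from the gradient of the scalar problem at $(\langle z_v,\mathbf e\rangle)_v$. Also, $\langle y_v,\mathbf e\rangle=O(\omega)$ whenever $y_v\in U$. For small $\omega$, Lemma \ref{lem:front} gives $\|\nabla h\|\ge\ell\tau/10=1.8\eps$. In both theorems, taking expectations completes the proof.
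\end{proof}

\section{Conclusion}

We determined the query complexity of Riemannian finite-sum minimization with retraction and vector transport, both for finding approximate critical points and for local linear convergence. In each case it is the sum of the Euclidean complexity and a transport term governed by the spread and rank of the component gradients. Balanced sampling attains this complexity, and a nilpotent group with an isometric transport shows that it cannot be improved. The lower bounds concern algorithms that have only the listed geometric operations, and they use manifolds of exponentially large dimension. Sharp bounds on particular matrix manifolds and an efficient implementation of balanced sampling remain to be studied.

\appendix
\section{Proofs of lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:bal}]
Identify the $y_n$ with vectors in $\R^r$. We construct a martingale in $[0,1/r]^N$ that starts at $p_n=1/N$. Call $n$ free if $0<p_n<1/r$. Suppose that more than $2r+2$ indices are free, and let $Y$ have the rows $(1,y_n^\top)$ for the free $n$. We claim that there is a symmetric matrix $U\ne0$ with
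\begin{equation}\label{U}
0\preceq U\preceq2\diag(U),\qquad UY=0.
\end{equation}

To prove this, we reweight the rows in the manner of \cite{Cohen}. For $\beta>0$, maximize
\[
\frac12\sum_nt_n-\log\det(\beta I+Y^\top D^2Y),\qquad D:=\diag(e^{t_n/2}),
\]
over $t_n\le0$. A maximizer exists because the second term is bounded above. Let $\Pi:=DY(\beta I+Y^\top D^2Y)^{-1}Y^\top D$. The optimality conditions give $\Pi_{nn}\le1/2$, with equality if $t_n<0$. Since $\operatorname{tr}\Pi\le r+1$, some $t_n$ is zero. Thus $U_\beta:=D(I-\Pi)D$ satisfies
\[
0\preceq U_\beta\preceq D^2\preceq2\diag(U_\beta),\qquad U_\beta\preceq I,\qquad\operatorname{tr}U_\beta\ge\tfrac12,\qquad Y^\top U_\beta Y\preceq\beta I.
\]
Any limit point as $\beta\to0$ satisfies \eqref{U}.

Write $U=\sum_iu_iu_i^\top$ with $u_i\ne0$, so that $Y^\top u_i=0$, and extend the $u_i$ by zeros. Let $a_i,b_i>0$ be maximal such that $p+a_iu_i$ and $p-b_iu_i$ lie in $[0,1/r]^N$. Choose $i$ with probability proportional to $1/(a_ib_i)$. Then move to the first point with probability $b_i/(a_i+b_i)$, and to the second otherwise. This step has mean zero and covariance proportional to $U$. It preserves $\sum_np_n$ and $\sum_np_ny_n$, and it reduces the number of free indices.

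After at most $N$ steps, at most $2r+2$ indices are free and at most $r$ have weight $1/r$. The support has size at most $3r+2\le5r$. Covariances of martingale increments add, so
\[
\operatorname{Cov}(p)\preceq2\diag(\operatorname{Cov}(p))\preceq\frac2{rN}I,
\]
where we used $\E p_n^2\le\E p_n/r$. Applying this to each coordinate of the $v_n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:layer}]
We first bound the variance of the weights. In the convex case $H_n^2\preceq LH_n$, and in general $H_n^2\preceq L^2I$. In either case $\frac1N\sum_n\|H_nx\|^2\le L\|x\|_H^2+\delta^2\|x\|^2$. We apply \eqref{var} with $v_n=H_nx$ and $A=-\Theta_w(x)$, and use $M_j\succeq H\succeq\sigma I$ and $M_j\succeq\lambda_jI$. For one weight of type $j$, this gives
\begin{equation}\label{nu}
\E\Bigl\|\sum_np_nA_nx-Hx\Bigr\|^2\le\nu_j\|x\|_{M_j}^2.
\end{equation}

The claim holds for $j=0$, since the spectrum of $M_0$ lies in $[4L,5L]$. This also covers $j=1$ if $\lambda_1=\lambda_0$. In the other cases we use induction, adapting the analysis of momentum under multiplicative noise in \cite{VBS}. Let $B:=\E Z_{j-1}$, which commutes with $M_{j-1}$. Jensen's inequality and the induction hypothesis give
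\[
\tfrac34M_{j-1}^{-1}\preceq B\preceq\tfrac54M_{j-1}^{-1},
\]
and Minkowski's inequality gives $\E\|Z_{j-1}u\|_{M_{j-1}}^2\le\frac{25}{16}\|u\|_{M_{j-1}^{-1}}^2$. Let $x^*:=M_j^{-1}v$ and $\phi(x):=\frac12\|x-x^*\|_{M_j}^2$. Since $M_j\preceq M_{j-1}\preceq(\lambda_{j-1}/\lambda_j)M_j$, we obtain, for all $u$ and $x$,
\begin{equation}\label{three}
\E\|Z_{j-1}u\|_{M_j}^2\le3\|u\|_B^2,\qquad\E\|Z_{j-1}u\|_{B^{-1}}^2\le3\|u\|_B^2,\qquad\tfrac92a^2\|x-x^*\|_{B^{-1}}^2\le\tfrac12\phi(x).
\end{equation}

Consider one iteration from $(x,z)$ to $(x^+,z^+)$, conditioned on the past. Put $d:=\nabla\phi(y)$ and $\bar z:=(1-a)z+ay$. The argument of $Z_{j-1}$ has mean $d$. By \eqref{nu} and the choice of $b$, its variance $V$ in the norm $\|\cdot\|_B$ satisfies
\[
V\le\frac{5\nu_j}{4b\lambda_{j-1}}\|y\|_{M_j}^2\le\frac{3a}{32}\bigl(\phi(y)+\phi(0)\bigr),
\]
where we used $\|y\|_{M_j}^2\le4\phi(y)+4\phi(0)$. By independence, $\E G=Bd$, and \eqref{three} yields
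\begin{align*}
\E\phi(x^+)&\le\phi(y)-\tfrac13\|d\|_B^2+\tfrac16(\|d\|_B^2+V),\\
\tfrac92a^2\E\|z^+-x^*\|_{B^{-1}}^2&\le\tfrac92a^2\|\bar z-x^*\|_{B^{-1}}^2-a\langle d,\bar z-x^*\rangle+\tfrac16(\|d\|_B^2+V).
\end{align*}
We have $a(\bar z-x^*)=a(y-x^*)+(1-a)(y-x)$. Since $\phi$ is a convex quadratic,
\[
a\langle d,\bar z-x^*\rangle\ge2a\phi(y)+(1-a)(\phi(y)-\phi(x)).
\]
Let $\Phi:=\phi(x)+\frac92a^2\|z-x^*\|_{B^{-1}}^2$. We add the two estimates, and then use convexity of the squared norm and the last inequality of \eqref{three} at $y$. This gives
\[
\E\Phi^+\le(1-a)\Phi-\frac a2\phi(y)+\frac V3\le(1-a)\Phi+\frac a{32}\phi(0).
\]
Initially $\Phi\le\frac32\phi(0)$. After $\lceil4/a\rceil$ iterations, $\E\phi(x)\le(\frac32e^{-4}+\frac1{32})\phi(0)\le\frac1{16}\phi(0)$, which is the stated estimate. Finally, the means of $x$ and $z$ obey the same recursion with $G$ replaced by $B(M_jy-v)$. Hence $\E Z_j$ is a polynomial in $H$.
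\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geo}]
For constant $(a,u)$ and $(a',u')$, the vector fields $X=E_z(a,u)$ and $X'=E_z(a',u')$ have a constant inner product. Their bracket is $(\vartheta Q(u,u')-\vartheta Q(u',u),0)$, which has norm at most $2\vartheta\|X\|\|X'\|$. The Koszul formula gives $\|\nabla_XX'\|\le3\vartheta\|X\|\|X'\|$. The transport $\T$ preserves these fields, so integration along the segment proves the first claim.

Write the velocity of a geodesic as $E_z(a,u)$, that is, $u=\dot z$ and $a=\dot b-\vartheta Q(z,\dot z)$. The Euler--Lagrange equations of $\frac12(\|a\|^2+\|u\|^2)$ are
\[
\dot a=0,\qquad\dot u=\vartheta\bigl(S(a)^\top-S(a)\bigr)u.
\]
At unit speed, $\|\dot u\|\le2\vartheta\|a\|\|u\|\le\vartheta$. The remaining bounds follow from
\[
\dot\chi=a+\tfrac\vartheta2\bigl(Q(z,u)-Q(u,z)\bigr),\qquad\ddot\chi=\tfrac\vartheta2\bigl(Q(z,\dot u)-Q(\dot u,z)\bigr).\qedhere
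\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:support}]
We treat (G); for (E), omit $b$ and replace $E_z$ by $I$. Let $W_t\subset\mathcal W$ be the set of subsequences of $j_1\cdots j_t$, including $\emptyset$, and let
\[
\mathcal V_t:=\{(b,z):z_v=0\text{ for all }v\notin W_t\}.
\]
We claim that, after $t$ queries, all stored points and tangent vectors lie in $\mathcal V_t$. This subspace is closed under linear combinations, $R$, and $R^{-1}$.

Every prefix of a word in $W_t$ belongs to $W_t$. Hence each $S_j^\top$ preserves the condition on $z$ that defines $\mathcal V_t$. For $(b,z)\in\mathcal V_t$, it follows that the four maps
\[
E_z^{\pm1}(a,u)=(a\pm\vartheta Q(z,u),u),\qquad(E_z^{\pm1})^\top(a,u)=(a,u\pm\vartheta S(a)^\top z)
\]
preserve $\mathcal V_t$. The metric has the matrix $(E_zE_z^\top)^{-1}$, and ${\rm D}R_w(\eta)=I$. Every map in item 4 of Definition \ref{def:RT} is therefore a product of such maps at points of $\mathcal V_t$, and so preserves $\mathcal V_t$.

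Finally, $\grad F_j=E_zE_z^\top\nabla F_j$. By \eqref{gradF}, a query at a point of $\mathcal V_t$ adds only words $vj_{t+1}$ with $v\in W_t$, and these belong to $W_{t+1}$. This proves the claim. If $T\le mk/6$, the number of subsequences of length $k$ is at most $\binom Tk\le(eT/k)^k\le m^k/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:front}]
Let $v^-$ be the word $v$ without its last letter, and set $y_{\emptyset^-}:=1$. Then
\[
\frac{h(z)}{\ell\tau^2}=\sum_v\pi_v\bigl[\tfrac12(y_v-y_{v^-})^2+\Upsilon(y_v)\bigr].
\]
The bound on the gap follows from $\Upsilon\ge-1$ and $\sum_v\pi_v=k+2$.

Let $G$ be the gradient of the right-hand side for the inner product $\langle y,y'\rangle_\pi=\sum_v\pi_vy_vy_v'$. Then $\|\nabla h\|=\ell\tau\|G\|_\pi$. Writing $\bar y_v:=\frac1m\sum_jy_{vj}$, we have
\[
G_v=2y_v+\Upsilon'(y_v)-y_{v^-}-\bar y_v\qquad(|v|\le k).
\]
Put $u_v:=\min\{y_v,0\}$. Since $u_v$ is a nondecreasing function of $y_v$, \eqref{Ups} gives
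\[
\langle G,u\rangle_\pi=\sum_v\pi_v\bigl[(y_v-y_{v^-})(u_v-u_{v^-})+\Upsilon'(y_v)u_v\bigr]\ge2\|u\|_\pi^2.
\]
Together with Jensen's inequality, this shows $\|\bar u\|_\pi\le\|u\|_\pi\le\frac12\|G\|_\pi$, where $\bar u_v:=0$ for $|v|=K$.

Let $\mathcal F$ be the set of words with $|v|\le k$ and $y_v<\frac12\le y_{v^-}$. Each word of length $k$ with $y_v<\frac12$ has a prefix in $\mathcal F$, and a word $v\in\mathcal F$ is a prefix of a fraction $\pi_v$ of the words of length $k$. Hence $\sum_{v\in\mathcal F}\pi_v\ge\frac12$. For $v\in\mathcal F$, \eqref{Ups} gives $G_v\le-\frac14-\bar u_v$, so $|G_v|+|\bar u_v|\ge\frac14$. Therefore
\[
\frac1{4\sqrt2}\le\|G\|_\pi+\|\bar u\|_\pi\le\frac32\|G\|_\pi,
\]
which implies $\|G\|_\pi\ge1/9$.
\end{proof}

\end{document}
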